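\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\fma}{{\small\tt fma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\M}{\overline{M}}

\begin{document}

\title{Matrix-Free Jacobian Chaining in Linear Time,\\ and the Price of Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jacobian of a composition of $q$ differentiable subprograms can be accumulated by combining their tangents and adjoints with dense matrix products. Naumann finds a cheapest combination by dynamic programming in time $O(q^3)$. We find one in time $O(q)$, which is optimal. At most one matrix product is needed, and the order of the other operations is obtained by merging two convex hulls. The algorithm also solves Naumann's limited-memory recurrence whenever each individual tape fits into memory. For arbitrary memory bounds we give a reduction from the minimum-weight clique problem. It shows that combinatorial algorithms then need time $q^{3-o(1)}$, unless the Combinatorial Clique Hypothesis fails.
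\end{abstract}

\section{Introduction}\label{sec:intro}

This paper improves on Naumann's solution of the {\sc Matrix-Free Dense Jacobian Chain Product Bracketing} problem. A dynamic program with running time $O(q^3)$ for chains of length $q$ was given in \cite{Nau20} and in \cite[Theorem~3.1]{Nau24}. It was extended to limited tape memory in \cite[Theorem~4.1]{Nau24} and underlies the scheduling heuristic of \cite{MN25}. We know of no faster published algorithm for either memory model.

Closely related work concerns chains of explicitly given matrices. Their cubic recurrence \cite{God73} was accelerated to $O(q\log q)$ by Hu and Shing \cite{HS}. Le and Gusfield \cite{LG21} obtain $O(q^2)$ whenever the cost of a product is a monotone function of its three dimensions. These results do not cover tangents and adjoints, whose costs also depend on the sizes of the subprograms. Splitting a program where few variables are live is known as interface contraction \cite{HBSC97}. Clique-based lower bounds for other cubic dynamic programs are due to Abboud, Backurs and Vassilevska Williams \cite{ABV18}.

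Notation is fixed in the rest of this section, and the cost model is recalled in Section~\ref{sec:model}. In Section~\ref{sec:lin} we solve the bracketing problem in linear time. Section~\ref{sec:mem} treats limited memory. The linear bound survives if no single tape is too large, and a conditional cubic lower bound holds in general. Section~\ref{sec:case} revisits the case study of \cite{Nau24}, and Section~\ref{sec:concl} lists open questions.

Let $F=F_q\circ\dots\circ F_1$ with ${\bf z}_i=F_i({\bf z}_{i-1})$, so that
\[
F'=F'_q\cdot F'_{q-1}\cdots F'_1 .
\]
We picture the \emph{positions} $0,\dots,q$ from left to right, with the \emph{module} $F_i$ between positions $i-1$ and $i$. The \emph{width} $w_a\ge1$ of position $a$ is the dimension of ${\bf z}_a$. The \emph{size} $e_i$ of $F_i$ is the number of edges in its computational graph. In the notation of \cite{Nau24}, $w_{i-1}=n_i$, $w_i=m_i$ and $e_i=|E_i|$. We write
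\[
e(a,b)=\sum_{a<i\le b}e_i .
\]
Running times count arithmetic operations and comparisons. All operands have $O(\log q+\ell)$ bits, where $\ell$ is the bit length of the largest number in the instance.

\section{\sc Matrix-Free Jacobian Chain Product}\label{sec:model}

Let $[a,b]$ denote the Jacobian $F'_b\cdots F'_{a+1}$. We call $a$ its \emph{left end} and $b$ its \emph{right end}. The identities $[a,a]$ are free. Three kinds of \emph{steps} are available, with the following costs in fused multiply-add operations (\fma).
\begin{center}
\begin{tabular}{llll}
step & operands & result & cost\\ \hline
tangent & $[a,b-1]$ & $[a,b]=\dot F_b\cdot[a,b-1]$ & $w_a e_b$\\
adjoint & $[a+1,b]$ & $[a,b]=[a+1,b]\cdot\bar F_{a+1}$ & $w_b e_{a+1}$\\
product & $[a,k],\ [k,b]$ & $[a,b]=[k,b]\cdot[a,k]$ & $w_aw_kw_b$
\end{tabular}
\end{center}
The tangent step \emph{crosses} $F_b$, and the adjoint step crosses $F_{a+1}$. The product \emph{splits} at $k$, where $a<k<b$.

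A \emph{bracketing} is a tree of steps with identities at its leaves and $[0,q]$ at its root. It crosses every module exactly once. A sweep of tangents or adjoints over several modules costs the same as the corresponding sequence of steps. Hence the recurrence of \cite[Theorem~3.1]{Nau24} computes the minimum cost of a bracketing.

\section{\sc Matrix-Free Dense Jacobian Chain Product Bracketing}\label{sec:lin}

We consider the optimization version of the problem: given $w_0,\dots,w_q$ and $e_1,\dots,e_q$, find a bracketing of minimum cost, together with that cost. Let $\mu=\min_a w_a$, and let $v$ be the leftmost position of width $\mu$.

\begin{theorem}\label{thm:lin}
{\sc Matrix-Free Dense Jacobian Chain Product Bracketing} can be solved deterministically in time and space $O(q)$. The bracketing found crosses $F_1,\dots,F_v$ by adjoint steps and $F_{v+1},\dots,F_q$ by tangent steps. It contains at most one product, which splits at $v$.
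\end{theorem}

The time bound is optimal. The minimum cost increases strictly with each $e_i$, so every $e_i$ must be read.

The proof reduces the problem to a shortest path problem in a grid, with a free end point and a terminal charge. For a fixed end point, the solution of this grid problem by merging convex hulls is known from programming contests \cite{JOI22}. The exchange argument behind it is Smith's ratio rule \cite{Smi56}. We prove everything that we use.

\begin{proof}
We may assume that all $e_i>0$. Otherwise replace $w_a$ by $Zw_a$ and $e_i$ by $Z^2e_i+1$, with $Z=1+q\max_aw_a$. This multiplies each cost by $Z^3$ and adds less than $Z^3$, so an optimal bracketing of the new instance is optimal for the old one.

\paragraph{Reduction to paths.}
A \emph{path} starts at the pair $(0,q)$ and stays among the pairs $(a,b)$ with $a\le v\le b$. Its moves and their costs are
\begin{align*}
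&\text{left move }(a,b)\to(a',b),\ a'\ge a: && (w_b-\mu)\,e(a,a'),\\
&\text{right move }(a,b)\to(a,b'),\ b'\le b: && (w_a-\mu)\,e(b',b).
\end{align*}
The \emph{value} of a path ending at $(a,b)$ is the cost of its moves plus a terminal charge. The charge is $0$ if $a=b=v$ and $\mu w_aw_b$ otherwise. We claim that
\begin{equation}\label{eq:path}
\text{minimum cost of a bracketing}=\mu\,e(0,q)+\text{minimum value of a path}.
\end{equation}

Given a path ending at $(a,b)$, compute $[a,v]$ by adjoint steps and $[v,b]$ by tangent steps, both starting from $[v,v]$. This costs $\mu\,e(a,b)$. Multiply the two results if $a<v<b$. Then traverse the path backwards, using adjoint steps for left moves and tangent steps for right moves. The resulting bracketing has the form stated in the theorem. It costs at most $\mu\,e(0,q)$ plus the value of the path.

Conversely, take any bracketing. Descend from its root through tangent and adjoint steps. Stop at the first $[a,b]$ that has $a=v$, has $b=v$, or is the result of a product. Each step changes one end by one, so $a\le v\le b$. The descent is therefore a path, and its steps cost $\mu(e(0,a)+e(b,q))$ plus the cost of its moves. Crossing the remaining modules costs at least $\mu\,e(a,b)$. If $a=v$ or $b=v$, then the path extends to $(v,v)$ at no cost. Otherwise the product yielding $[a,b]$ costs at least $\mu w_aw_b$. This proves \eqref{eq:path}.

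\paragraph{Restriction to convex hulls.}
Let $0=a_0<\dots<a_r=v$ be the positions of the vertices of the lower convex hull of the points $(e(0,a),w_a)$, $a\le v$. Let $q=b_0>\dots>b_s=v$ be defined likewise for the points $(e(b,q),w_b)$, $b\ge v$. Put
\[
\alpha_i=e(a_{i-1},a_i),\quad \lambda_i=\frac{w_{a_{i-1}}-w_{a_i}}{\alpha_i},\qquad
\beta_j=e(b_j,b_{j-1}),\quad \rho_j=\frac{w_{b_{j-1}}-w_{b_j}}{\beta_j}.
\]
Both $(\lambda_i)$ and $(\rho_j)$ are decreasing by convexity. They are nonnegative because $w_v$ is minimal.

Draw $\zeta$ uniformly from $(0,1)$. Round each position $a$ with $a_{i-1}<a<a_i$ to $\hat a=a_i$ if $e(a_{i-1},a)\ge\zeta\alpha_i$, and to $\hat a=a_{i-1}$ otherwise. Leave hull vertices fixed. This rounding is monotone and satisfies
\[
\mathbb E[e(0,\hat a)]=e(0,a),\qquad \mathbb E[w_{\hat a}]\le w_a .
\]
Round right ends in the same way, using an independent random number.

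Rounding turns a path into a path. By independence, a rounded left move has expected cost
\[
(\mathbb E[w_{\hat b}]-\mu)\,e(a,a')\le(w_b-\mu)\,e(a,a'),
\]
and right moves behave symmetrically. Moreover, $\mathbb E[w_{\hat a}w_{\hat b}]\le w_aw_b$, and $(v,v)$ is fixed. Hence some path of minimum value visits only pairs $(a_i,b_j)$. Subdividing moves does not change their cost, so we may assume that it consists of \emph{elementary} moves $a_{i-1}\to a_i$ and $b_{j-1}\to b_j$. We call $\lambda_i$ and $\rho_j$ their \emph{rates}.

\paragraph{Order of the moves.}
There are two ways from $(a_{i-1},b_{j-1})$ to $(a_i,b_j)$. Making the left move first costs
\[
\alpha_i\beta_j(\rho_j-\lambda_i)
\]
more than making the right move first. Sorting the moves by nonincreasing rate, with left moves first in case of ties, therefore does not increase the cost. The sorting exchanges only left moves with right moves, since each of the two sequences is already sorted.

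Let $\Gamma$ be the sorted path from $(0,q)$ to $(v,v)$. The sorted path to any other pair of hull vertices follows $\Gamma$ until one end has reached its target. From then on only the other end moves. Thus it suffices to consider $\Gamma$ itself, and prefixes of $\Gamma$ continued by moves of a single kind.

\paragraph{Choice of the end point.}
Consider a prefix of $\Gamma$ ending at $(a_i,b_j)$ and continued by right moves. We may apply the charge $\mu w_aw_b$ at every end point, because $\Gamma$ with charge $0$ is considered separately. Appending the move $b_{t-1}\to b_t$ changes the value by
\[
(w_{a_i}-\mu)\beta_t-\mu w_{a_i}\rho_t\beta_t
=\mu w_{a_i}\beta_t\Bigl(\frac1\mu-\frac1{w_{a_i}}-\rho_t\Bigr).
\]
As $\rho_t$ decreases with $t$, a best continuation ends at $(a_i,b_{\max\{j,J(i)\}})$, where
\[
J(i)=\#\{t:\rho_t>1/\mu-1/w_{a_i}\}.
\]
Symmetrically, a best continuation by left moves ends at $(a_{\max\{i,I(j)\}},b_j)$, where
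\[
I(j)=\#\{t:\lambda_t>1/\mu-1/w_{b_j}\}.
\]

\paragraph{The algorithm.}
\begin{enumerate}
\item Compute $v$, the prefix sums $e(0,a)$, and both hulls.
\item Merge $(\lambda_i)$ and $(\rho_j)$ to obtain $\Gamma$ and the costs of all its prefixes.
\item Tabulate $I$ and $J$.
\item For each pair on $\Gamma$, evaluate its two best continuations. Select a path of least value among these and $\Gamma$, and convert it into a bracketing as in the proof of \eqref{eq:path}.
\end{enumerate}
The points are already sorted by abscissa, so one stack scan yields each hull \cite{And79}. The widths $w_{a_i}$ and $w_{b_j}$ are nonincreasing. Hence $I$ and $J$ are nondecreasing, and each is tabulated in one pass. A continuation amounts to a single move and is evaluated in constant time from the prefix sums. Every stage takes time $O(q)$.
\end{proof}

The complete dynamic programming table can also be obtained in time proportional to its size.

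\begin{corollary}
The minimum costs $C(a,b)$ of all $[a,b]$ can be computed in time $O(q^2)$.
\end{corollary}
\begin{proof}
Let $m=\min\{w_a,\dots,w_b\}$. If $m\in\{w_a,w_b\}$, then $C(a,b)=m\,e(a,b)$. Otherwise
\[
C(a,b)=\min\bigl\{C(a,b-1)+w_ae_b,\ C(a+1,b)+w_be_{a+1},\ m\,(e(a,b)+w_aw_b)\bigr\}.
\]
Indeed, the third term is a lower bound for every bracketing whose last step is a product. It is attained by splitting at a position of width $m$.
\end{proof}

\paragraph{Example.}
Take $w=(3,3,1,2)$ and $e=(29,14,7)$ from \cite[Section~5]{Nau24}. Then $v=2$ and $\mu\,e(0,3)=50$. Each hull has a single edge, with $\lambda_1=2/43$ and $\rho_1=1/7$. So $\Gamma$ makes the right move first and has value $2\cdot7=14$. The empty path has value $1\cdot3\cdot2=6$, and every other path costs more. We recover the optimum of $56$~\fma, attained by
\[
F'=(\dot F_3\cdot I_1)\cdot(I_1\cdot\bar F_2\cdot\bar F_1).
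\]

\section{\sc Limited-Memory Matrix-Free Dense Jacobian Chain Product Bracketing}\label{sec:mem}

Let $\M$ bound the tape memory. Call a module \emph{light} if its size is at most $\M$, and \emph{heavy} otherwise. The recurrence of \cite[Theorem~4.1]{Nau24} admits any adjoint sweep of total size at most $\M$, and it lets such sweeps follow one another. It therefore solves the following problem: find a cheapest \emph{feasible} bracketing, meaning one in which no adjoint step crosses a heavy module.

The prose of \cite{Nau24} also allows a stricter reading, in which every maximal sequence of consecutive adjoint steps must have total size at most $\M$. We state our results for both readings. The first is immediate from the form of the bracketing in Theorem~\ref{thm:lin}.

\begin{corollary}
If $e_i\le\M$ for all $i\le v$, then the limited-memory problem can be solved in time $O(q)$, and its optimum equals the unconstrained one. Under the stricter reading the same holds if $e(0,v)\le\M$.
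\end{corollary}

Heavy modules to the left of $v$ make the problem much harder.

\begin{theorem}\label{thm:hard}
Fix $k\ge1$. Given a graph on $N\ge 3k$ vertices with nonnegative integer edge weights bounded by a polynomial in $N$, one can construct in time $O(N^{k+1})$ a limited-memory instance with the following properties.
\begin{itemize}
\item[(a)] It has length $q=O(N^{k+1})$, and its numbers have $O(\log N)$ bits.
\item[(b)] Its optimal cost reveals, in constant time, whether the graph has a clique on $3k$ vertices and, if so, the minimum weight of such a clique.
\item[(c)] Consecutive light modules have total size at most $\M$, so the two readings of feasibility agree.
\end{itemize}
\end{theorem}

We build a chain whose cost is a polynomial in a small parameter $\eps$. The constant term forces seven products, one in each of seven groups of positions. The linear term leaves $n$ equally good choices in each group. The quadratic term identifies some of these choices and adds up three inner products. Each inner product comes from the best interleaving of adjoint steps in one group with tangent steps in the next.

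\begin{proof}
We begin with the standard passage from cliques to triangles \cite{NP85}.

\paragraph{From cliques to vectors.}
Let $\omega$ be the edge weight function, and put $B=1+9k^2\max\omega$. Set $\omega(x,x')=B$ for non-edges and for $x=x'$. Let $S_1,\dots,S_n$ be the $k$-sets of vertices. Let $\chi_j\in\{0,1\}^N$ be the indicator vector of $S_j$, and put
\[
\psi_j(x)=k\sum_{x'\in S_j}\omega(x,x')+\sum_{\{x',x''\}\subseteq S_j,\ x'\ne x''}\omega(x',x'').
\]
Define
\[
T(j,j',j'')=\langle\chi_j,\psi_{j'}\rangle+\langle\chi_{j'},\psi_{j''}\rangle+\langle\chi_{j''},\psi_j\rangle .
\]
If $S_j\cup S_{j'}\cup S_{j''}$ is a clique on $3k$ vertices, then $T$ is $k$ times its weight and is less than $kB$. Otherwise $T\ge kB$. So it suffices to determine $T^*=\min T$.

Let $D=3N$. Obtain $u_j\in\{1,\dots,4\}^D$ from $\chi_j$ by replacing each entry $\chi$ with $(3+\chi,3-2\chi,3+\chi)$. Obtain $y_j\in\mathbb N^D$ from $\psi_j$ by replacing each entry $\psi$ with $(\psi,0,0)$. Then $y_{j,D}=0$ and
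\begin{equation}\label{eq:vec}
\begin{gathered}
\sum_tu_{j,t}=9N,\qquad \sum_t t\,u_{j,t}\text{ is independent of }j,\\
\langle u_j,y_{j'}\rangle=\langle\chi_j,\psi_{j'}\rangle+3\sum_x\psi_{j'}(x).
\end{gathered}
\end{equation}

\paragraph{Parameters.}
Let $U\ge1$ be the largest entry of any $\psi_j$. Put $Q=nNU$ and $\theta=Q^{-\gamma}$, where $\gamma$ is a sufficiently large absolute integer constant. We write $\tO(t)$ for a quantity of absolute value at most $Q^{O(1)}t$, with an exponent independent of $\gamma$. Thus $\tO(\theta t)$ is negligible compared with $t$. Set
\begin{gather*}
G=30N,\qquad \eta=\theta^{42},\qquad \tau=\theta^{87},\qquad \eps=\theta^{200},\qquad \M=11N\eps,\\
r_1=\theta,\qquad r_3=r_5=\theta^3,\qquad r_7=0,\\
(\xi_0,\xi_2,\xi_4,\xi_6,\xi_7)=(\theta,\theta^6,\theta^{18},\theta^{42},0),\qquad
\xi_i=(1-r_i)\xi_{i-1}\quad(i=1,3,5),\\
(L_0,\dots,L_7)=(1,\theta^{-3},\theta^{-4},\theta^{-10},\theta^{-11},\theta^{-22},\theta^{-23},\theta^{-43}).
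\end{gather*}
Let $X_i=1+\xi_i$ and $\Delta_i=\xi_{i-1}-\xi_i$. Let $Y_i=X_{i+1}$ for $1\le i\le5$, and $Y_6=0$. Finally, put
\begin{gather*}
\Lambda=L_7+2X_0+\sum_{i=1}^6X_{i-1}X_i,\\
\sigma_i=\frac{\Delta_i}{X_{i-1}+Y_i+L_i}\quad(i=2,4,6),\qquad \sigma_7=\frac{\Delta_7}{\Lambda}.
\end{gather*}
Up to factors $1+O(\theta)$,
\begin{equation}\label{eq:size}
\begin{aligned}
(\Delta_1,\dots,\Delta_7)&\approx(\theta^2,\theta,\theta^9,\theta^6,\theta^{21},\theta^{18},\theta^{42}),\\
(\sigma_2,\sigma_4,\sigma_6,\sigma_7)&\approx(\theta^5,\theta^{17},\theta^{41},\theta^{85}).
\end{aligned}
\end{equation}

\paragraph{The chain.}
We use rational widths and sizes, and rescale at the end. The positions form consecutive \emph{groups} $0,\dots,8$. Group $0$ is the single position $0$, of width $X_0$. Group $8$ is the single position $q$, of width $2$. The module between groups $i$ and $i+1$ is called \emph{link} $i$ and has size $L_i$.

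A position $x$ in group $i$, $1\le i\le 7$, has a coordinate $p(x)$ and width
\[
w(x)=X_i+\eps\,\delta(x)+\eps^2g(x).
\]
The module between consecutive positions $x<x'$ of a group has size $\eps(p(x')-p(x))$. Each of these groups consists of \emph{blocks} $j=1,\dots,n$, in this order. We suppress the group index in the names of positions.

\begin{itemize}
\item \emph{Groups $i=1,3,5$.} Block $j$ begins with two positions $b_j,a_j$, where
\[
p(b_j)=(1-r_i)Gj-1,\qquad p(a_j)=Gj,\qquad \delta(b_j)=\delta(a_j)=0 .
\]
A \emph{ramp} of $D$ modules leads from $a_j$ to the last position $d_j$ of the block. Its modules are numbered $t=1,\dots,D$ from right to left. From the left to the right of module $t$, the coordinate $p$ increases by $u_{j,t}$ and $\delta$ increases by $s_tu_{j,t}$, where
\[
s_t=\sigma_{i+1}-2\eta t/G=(1-O(\theta))\,\sigma_{i+1}.
\]
\item \emph{Groups $i=2,4,6$.} Block $j$ consists of $c_{j,1},\dots,c_{j,D},a_j$. We put $b_j=c_{j,D}$ and $d_j=a_j$. The coordinates are
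\[
p(c_{j,t})=G((D+1)j+t),\qquad p(a_j)=p(b_j)+1 .
\]
Here $\delta=-\sigma_ip+h$, with $h(c_{j,t})=\eta t^2+\tau y_{j,t}$ and $h(a_j)=0$.
\item \emph{Group $7$.} Block $j$ is a single position $b_j$, with $p(b_j)=Gj$ and $\delta=-\sigma_7p$.
\end{itemize}
The function $g$ vanishes except at the positions $b_j$. Its values there are $\tO(1)$ and will be chosen below. We set $\delta(0)=0$.

The light modules are exactly those between $b_j$ and $d_j$ in a block of one of the groups $1,\dots,6$. Those of one block have total size at most $(9N+2)\eps\le\M$. Every other module has size at least $(21N-2)\eps>\M$. This gives (c), and clearly $q=O(nN)$.

Regard $\eps$ as a variable. The cost of a fixed bracketing is a polynomial
\[
C_0+\eps C_1+\eps^2C_2+\cdots
\]
of degree at most six, with coefficients $\tO(\theta^{-43})$. Since $\eps=\theta^{200}$, a difference of at least $\theta^{100}$ in one coefficient outweighs all later coefficients.

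\paragraph{Order zero.}
Call a feasible bracketing \emph{normal} if it has the following form. There are positions $b^i\le a^i\le d^i$ in group $i$ for $1\le i\le6$, with $a^6=d^6$, and a position $z=b^7$ in group $7$. Put $a^0=d^0=0$.
\begin{itemize}
\item For $0\le i\le6$, the Jacobian $[a^i,b^{i+1}]$ is computed without products, at some cost $R_i$. Link $i$ is crossed with left end $d^i$.
\item For $i=6,\dots,1$, adjoint steps turn $[a^i,z]$ into $[b^i,z]$. A product with $[a^{i-1},b^i]$ then yields $[a^{i-1},z]$.
\item Tangent steps yield $[z,q]$, which is multiplied with $[0,z]$.
\end{itemize}
All modules between $b^i$ and $d^i$ are crossed by adjoint steps, so they are light. The cost is
\begin{equation}\label{eq:normal}
\begin{gathered}
\sum_{i=0}^6R_i+w(z)\,W,\qquad\text{where}\\
W=2X_0+e(z,q)+\sum_{i=1}^6\bigl(w(a^{i-1})w(b^i)+e(b^i,a^i)\bigr).
\end{gathered}
\end{equation}
Normal bracketings exist, for example with $b^i=a^i=d^i$. They all have the same constant term
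\[
C_0^*=\sum_{i=0}^6L_iX_i+\Lambda=\sum_{i=0}^7L_iX_i+8+O(\theta).
\]

We show that some optimal bracketing is normal. Take any optimal one. Only links and products contribute to $C_0$. Link $i$ is heavy, so it is crossed by a tangent step, whose left end $d^i$ lies in one of the groups $0,\dots,i$. If some $d^i$ were not in group $i$, then $C_0$ would exceed $\sum_lL_lX_l$ by at least $\Delta_iL_i\ge1/\theta$. Hence $d^i$ lies in group $i$ for every $i$.

For $1\le i\le7$, ascend from the step crossing link $i$ to the first step whose result also spans link $i-1$. This step changes the left end, so it is not a tangent step. It is not an adjoint step, since link $i-1$ is heavy. It is therefore a product splitting in group $i$. Call it \emph{product} $i$.

Every product contributes at least $1$ to $C_0$, and at least $2$ if its right end is $q$. Product $7$ has right end $q$. Comparison with $C_0^*$ shows that there are no further products, and that no other product has right end $q$. The topmost product spans links $0$ and $7$. So it is the root, and it is product $7$. Let $z$ be its split position.

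The root contributes $2X_0$ to $C_0$. Product $i\le6$ contributes at least $X_{i-1}X_i$. It contributes at least $\theta^{42}$ more, unless its left end lies in group $i-1$ and its right end in group $7$. By optimality these two conditions hold for all $i\le6$. In particular, products $6,\dots,1$ lie in this order on the ascent from the crossing of link $6$ to $[0,z]$.

The tangent steps on this ascent cross modules of group $7$. Move all of them to immediately after the crossing of link $6$. Their left end becomes $d^6$. Any other left end on the ascent is wider than $d^6$: it either lies in an earlier group, or it is a position $b_j$ of group $6$ with $d^6=a_j$. All other steps on the ascent now have right end $z$. This is no wider than their former right end, since widths decrease along group $7$. So the cost does not increase, and the new bracketing is normal.

\paragraph{Order one.}
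Consider a normal bracketing and a group $i$ with $1\le i\le 6$. To order zero, the cost per unit size of crossing a module of this group is
\begin{itemize}
\item $X_{i-1}$ to the left of $b^i$,
\item $1$ between $b^i$ and $a^i$,
\item $X_{i+1}$ between $a^i$ and $d^i$,
\item $X_i$ to the right of $d^i$.
\end{itemize}
In group $7$ it is $X_6$ to the left of $z$ and $1$ to the right. Adding the linear terms of the links and products gives $C_1=\text{const}+\sum_{i=1}^7\Phi_i$. Here
\[
\Phi_7=\Delta_7p(z)+\Lambda\delta(z)=0,
\]
and for $i\le 6$, with superscripts omitted,
\begin{equation}\label{eq:phi}
\begin{aligned}
\Phi_i={}&\bigl(\xi_{i-1}p(b)+X_{i-1}\delta(b)\bigr)+\bigl(-\xi_{i+1}p(a)+Y_i\delta(a)\bigr)\\
&+\bigl(-\Delta_{i+1}p(d)+L_i\delta(d)\bigr).
\end{aligned}
\end{equation}

\emph{Case $i=1,3,5$.} The positions $b,a,d$ lie in one block $j$. We consider the three terms of \eqref{eq:phi} as functions of $p$ along this block.
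\begin{itemize}
\item The first term increases throughout.
\item The second decreases from $b_j$ to $a_j$. It increases along the ramp, since $Y_is_t\ge2\xi_{i+1}$ by \eqref{eq:size}.
\item The third decreases throughout, since $L_is_t\le L_i\Delta_{i+1}/L_{i+1}=\theta\Delta_{i+1}$.
\end{itemize}
All these slopes are at least $\theta^{42}$ in absolute value, and consecutive coordinates differ by at least $1$. So $(b_j,a_j,d_j)$ beats every other choice in the block by at least $\theta^{42}$.

Its value does not depend on $j$. Indeed, $p(d_j)=Gj+9N$ and $\delta(d_j)$ is independent of $j$, both by \eqref{eq:vec}. The coefficient of $Gj$ is $(1-r_i)\xi_{i-1}-\xi_{i+1}-\Delta_{i+1}=0$.

\emph{Case $i=2,4,6$.} Put $\alpha=\xi_{i+1}+\sigma_iY_i$ and $\beta=\Delta_{i+1}+\sigma_iL_i$. The definition of $\sigma_i$ gives $\xi_{i-1}-\sigma_iX_{i-1}=\alpha+\beta$. Hence
\[
\Phi_i=-\alpha\,(p(a)-p(b))-\beta\,(p(d)-p(b))+X_{i-1}h(b)+Y_ih(a)+L_ih(d).
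\]
Only light modules lie between $b$ and $d$, which leaves three possibilities.
\begin{itemize}
\item If $b=a=d$, then $\Phi_i\ge0$.
\item If $(b,a,d)=(b_j,b_j,d_j)$, then $\Phi_i\ge-\beta$. This requires $i\ne6$.
\item If $(b,a,d)=(b_j,a_j,d_j)$, then $\Phi_i=-\alpha-\beta+X_{i-1}\eta D^2$, independently of $j$.
\end{itemize}
We have $\beta\ge\theta^{19}$, and $\alpha\ge\theta^{19}$ for $i\ne6$. So the last possibility wins by at least $\theta^{20}$.

Consequently, an optimal normal bracketing selects indices $j_1,\dots,j_7$ such that
\[
(b^i,a^i,d^i)=(b_{j_i},a_{j_i},d_{j_i})\quad(1\le i\le6),\qquad z=b_{j_7}.
\]
Every selection of indices is feasible, and all selections have the same linear coefficient $C_1^*$.

\paragraph{Order two.}
Fix $j_1,\dots,j_7$. We compute the least possible coefficient of $\eps^2$ in \eqref{eq:normal}. The sign $\simeq$ denotes equality up to terms that depend on at most one of the indices and do not involve $g$. All terms so omitted are $\tO(1)$. They are obtained by multiplying out the expressions below, and each can be evaluated in time $O(N)$.

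The module to the right of $d^i$ is heavy. The computation of $[a^i,b^{i+1}]$ therefore starts at $[d^i,d^i]$ and uses only tangent steps until it has crossed link $i$. In particular, $R_0=X_0\,e(0,b^1)$ has no quadratic term.

\emph{The terms $R_2,R_4,R_6$.} Here $a^i=d^i$, so $R_i=w(a^i)\,e(a^i,b^{i+1})$. Its quadratic coefficient is
\[
\simeq\ \delta(a^i)\,p(b^{i+1})\ \simeq\ -\kappa_i\,j_ij_{i+1},\qquad \kappa_i=\sigma_iG^2(D+1)(1-r_{i+1}).
\]

\emph{The terms $R_1,R_3,R_5$.} Write $j=j_i$ and $j'=j_{i+1}$. Let $x_t$ be the right end when module $t$ of the ramp is crossed. The possible choices are exactly the sequences $x_1\le\dots\le x_D\le b_{j'}$ in group $i+1$. Until module $t$ is crossed, it adds $\eps s_tu_{j,t}$ to the width of the left end. Since $w(a^i)=X_i$, we get
\[
R_i=X_i\,e(d^i,b^{i+1})+\eps\sum_{t=1}^Du_{j,t}\bigl(s_t\,e(d^i,x_t)+w(x_t)\bigr).
\]
The quadratic coefficient is $\simeq\sum_tu_{j,t}H_t(x_t)$, where
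\[
H_t(x)=s_tp(x)+\delta(x)=h(x)-2\eta t\,p(x)/G .
\]
The omitted terms do not depend on the $x_t$. Within block $j'$,
\[
H_t(c_{j',t'})=\eta(t'-t)^2+\tau y_{j',t'}-\eta t^2-2\eta t(D+1)j'.
\]
As $\tau U<\eta$, this is least for $t'=t$, and it is then below $-2\eta t(D+1)j'$. Positions of earlier blocks have $h\ge0$ and $p<G(D+1)j'$, so they give larger values. The minimizers $x_t=c_{j',t}$ form an admissible sequence. By \eqref{eq:vec}, the least quadratic coefficient of $R_i$ is
\[
\simeq\ \tau\langle u_j,y_{j'}\rangle\ \simeq\ \tau\langle\chi_j,\psi_{j'}\rangle .
\]

\emph{The term $w(z)W$.} Expand $W=\Lambda+\eps W_1+\eps^2W_2+\cdots$. In each pair $a^{i-1},b^i$, one position has $\delta=0$ and the other has $\delta=\tO(\theta^5)$. Also, $p(a^i)-p(b^i)$ equals $1$ for even $i$ and $1+r_iGj_i$ for odd $i$. Hence
\[
W_1=\theta Gj_1+6+G(n-j_7)+\tO(\theta^3),\qquad W_2=\sum_{i=1}^6X_{i-1}g(b^i).
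\]
The quadratic coefficient of $w(z)W$ is $W_2+\Lambda g(z)+\delta(z)W_1$, and
\[
\delta(z)W_1\simeq-\kappa_7\,j_7j_1+\tO(\theta^{88}),\qquad \kappa_7=\sigma_7\theta G^2 .
\]

\paragraph{Choice of $g$.}
Put $j_8=j_1$. Collect the omitted terms into functions $f_i(j_i)$, assigning constants to $f_1$. For the selected indices, the least quadratic coefficient is
\begin{align*}
C_2={}&\sum_{i=1}^6\bigl(f_i(j_i)+X_{i-1}g(b^i)\bigr)+\bigl(f_7(j_7)+\Lambda g(b^7)\bigr)\\
&-\sum_{i\in\{2,4,6,7\}}\kappa_i\,j_ij_{i+1}+\tau\sum_{i\in\{1,3,5\}}\langle\chi_{j_i},\psi_{j_{i+1}}\rangle+\tO(\theta^{88}).
\end{align*}
The $f_i$ do not depend on $g$. We can therefore choose $g(b_j)$ in each group so that the $i$th parenthesis of the first line equals $K_ij_i^2/2$, where
\[
(K_1,\dots,K_7)=(\kappa_7,\kappa_2,\kappa_2,\kappa_4,\kappa_4,\kappa_6,\kappa_6+\kappa_7).
\]
These values of $g$ are $\tO(1)$, as required. Now
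\[
C_2=\sum_{i\in\{2,4,6,7\}}\frac{\kappa_i}2(j_i-j_{i+1})^2+\tau\sum_{i\in\{1,3,5\}}\langle\chi_{j_i},\psi_{j_{i+1}}\rangle+\tO(\theta^{88}).
\]
Every $\kappa_i$ is at least $\theta^{86}$, while the remaining terms are $\tO(\theta^{87})$. An optimum therefore has $j_2=j_3$, $j_4=j_5$ and $j_6=j_7=j_1$. The inner products then add up to $T(j_1,j_3,j_5)$. So the optimal cost is
\[
C_0^*+\eps C_1^*+\eps^2\tau\,\bigl(T^*+\tO(\theta)\bigr).
\]
The numbers $C_0^*$ and $C_1^*$ are known from the construction, and the integer $T^*$ is recovered by rounding. This proves (b).

\paragraph{Integrality.}
All widths, all sizes and $\M$ are integer polynomials of bounded degree in $\theta^{\pm1}$, $1/2$, $1/G$, $1/\Lambda$, the $1/X_i$ and the $\sigma_i$. They have magnitude $Q^{O(\gamma)}$ and a common denominator $Z=Q^{O(\gamma)}$. Multiply the widths by $Z$, and multiply the sizes and $\M$ by $Z^2$. Feasibility is unchanged, and every cost is multiplied by $Z^3$. The resulting integers have $O(\log N)$ bits. Each block is constructed in time $O(N)$. This proves (a) and the time bound.
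\end{proof}

The \emph{Combinatorial Clique Hypothesis} states that, for all fixed $K\ge3$ and $\nu>0$, no combinatorial algorithm detects a $K$-clique in an $N$-vertex graph in time $O(N^{K-\nu})$; see \cite{ABV18,BG26}. As usual, ``combinatorial'' is an informal term that excludes methods based on fast matrix multiplication. The recurrences of \cite{Nau24} and our reduction are combinatorial.

\begin{corollary}\label{cor:hard}
An $O(q^c)$-time algorithm for the limited-memory problem, with $c\ge1$ and under either reading, yields an $O(N^{c(k+1)})$-time algorithm for the minimum weight of a $3k$-clique, for every fixed $k$. Under the Combinatorial Clique Hypothesis, no combinatorial algorithm achieves $c<3$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:hard}. If $c<3$ and $k>c/(3-c)$, then $c(k+1)<3k$.
\end{proof}

\section{Case Study}\label{sec:case}

The algorithm of Section~\ref{sec:lin} can be carried out by hand on the OpenFOAM instance of \cite[Section~6]{Nau24}, which has
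\begin{align*}
w&=(1531,\,1531,\,967,\,1011,\,751,\,1151,\,1531),\\
e&=(78172,\,24346,\,21090,\,75280,\,75980,\,10020).
\end{align*}
Here $v=4$, $\mu=751$ and $e(0,6)=284888$. The left hull has its vertices at positions $0,2,4$, and the right hull at $6,5,4$. The rates are
\[
\rho_1=\frac{380}{10020}>\lambda_1=\frac{564}{102518}>\rho_2=\frac{400}{75980}>\lambda_2=\frac{216}{96370}.
\]
The value of $\Gamma$ is therefore
\[
780\cdot10020+400\cdot102518+216\cdot75980+0=65234480 .
\]
Any nonzero terminal charge is at least $751^3$, which is larger. So $\Gamma$ is optimal, and reading it backwards gives
\[
F'=\dot F_6\cdot\bigl((\dot F_5\cdot(I_{751}\cdot\bar F_4\cdot\bar F_3))\cdot\bar F_2\cdot\bar F_1\bigr).
\]
Its cost is $751\cdot284888+65234480=279185368$~\fma. This is the optimum reported in \cite{Nau24}.

\section{Conclusion and Outlook}\label{sec:concl}

Optimal matrix-free bracketings can be found in linear rather than cubic time. The reason is that the narrowest position can serve every module, by adjoints on its left and by tangents on its right. Heavy modules on its left prevent this. In their presence the exponent of Naumann's dynamic program is optimal among combinatorial algorithms, subject to the Combinatorial Clique Hypothesis. Three questions remain.

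\paragraph{Few Heavy Modules.}
Our hard instances contain $\Theta(q)$ heavy modules. We do not know the best running time as a function of their number.

\paragraph{Approximation.}
The reduction relies on very small relative differences in cost. It does not rule out a fast approximation scheme for limited memory.

\paragraph{General Algorithms.}
Minimum-weight cliques can be found polynomially faster than by enumeration \cite{AV26}. Corollary~\ref{cor:hard} therefore gives no cubic bound for unrestricted algorithms, and it leaves their exact exponent for the limited-memory problem undetermined.

\end{document}
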